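# The Price of Consensus in Distributed Online Convex Optimization with Compressed Communication: Optimal Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely $n$ learners can agree while performing distributed online convex optimization through $\omega$-contractive compressors. The algorithm of Yang et al. (2026a) keeps the decisions within average distance $O(T^{-1/2})$ of one another for convex losses, and $O(T^{-1}\ln T)$ for strongly convex losses. We prove that, on every network in which no learner is adjacent to all others, neither rate can be improved without increasing the order of the regret. For $G$-Lipschitz convex losses on a ball of radius $D$, we determine the trade-off with its leading constant. When $e^{-o(T)}\le\epsilon\ll T^{-1/2}$, the minimax regret at consensus error $\epsilon D$ is
$$(1+o(1))\,nGD\sqrt{\frac T\lambda\ln\frac1{\epsilon\sqrt T}},\qquad \lambda=\ln\frac1{1-\omega}.$$
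Exact consensus forces linear regret on these networks. It is compatible with the usual rates on all other networks, and on every network if the compressor is deterministic. We also obtain matching bounds for strongly convex losses. Finally, if only the global loss is convex or strongly convex, the minimax regret under gradient feedback rises to $\Theta(\sqrt{T\ln T})$ or $\Theta(\ln^2T)$, respectively.

## 1 Introduction

In distributed online convex optimization (D-OCO), $n$ learners occupy the vertices of a graph $\mathcal G$. In round $t\in[T]$, learner $i$ plays $x_i(t)\in\mathcal X\subseteq\mathbb R^d$, after which an adversary assigns it a local loss $f_{t,i}$. Each learner is evaluated on the sum of all local losses:
$$R(T,i)=\sum_{t=1}^T\sum_{j=1}^nf_{t,j}(x_i(t))-\min_{x\in\mathcal X}\sum_{t=1}^T\sum_{j=1}^nf_{t,j}(x).$$
When messages pass through a compressor of quality $\omega$, the Top-DOGD algorithm of Yang et al. (2026a) has regret $\tilde O(\omega^{-1/2}\rho^{-1}n\sqrt T)$ for convex losses and $\tilde O(\omega^{-1}\rho^{-2}n\ln T)$ for strongly convex losses. Here $\rho$ is the spectral gap. Yang et al. (2026b) have since made the dependence on $\rho$ nearly optimal.

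Both ingredients of Top-DOGD, repeated gossip and projection error compensation, serve to bring the decisions closer together. We measure this by the *consensus error*
$$\mathrm{Con}(T)=\frac1T\sum_{t=1}^T\mathbb E[\delta_t],\qquad \delta_t=\max_{i,j}\|x_i(t)-x_j(t)\|.$$
For a fixed network and compressor, the analysis of Top-DOGD gives $\mathrm{Con}(T)=O(T^{-1/2})$ and $O(T^{-1}\ln T)$ in the two cases. The learners may thus remain about one gradient step apart. That analysis tolerates such a gap because every local loss is convex. Existing lower bounds say nothing about the gap, which leaves the following question: *how much better can the consensus be made, and what does this cost in regret?*

**Table 1.** Results for a fixed network in which no learner is adjacent to all others. Our entries are minimax rates, with $\ell=\lambda^{-1}\ln\frac1{\epsilon\sqrt T}$ and $\ell_\mu=\lambda^{-1}\ln\frac{\ln T}{\epsilon T}$.

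| Source | Losses | Consensus error | Regret |
|---|---|---|---|
| Yang et al. (2026a) | Convex | $O(T^{-1/2})$ | $O(\sqrt T)$ |
| | Strongly convex | $O(T^{-1}\ln T)$ | $O(\ln T)$ |
| **This work** | Convex | $\epsilon D$, with $1\ll\ell\ll T$ | $(1+o(1))\,nGD\sqrt{\ell T}$ |
| | Convex | $0$ | $nGDT$ |
| | Strongly convex | $\epsilon D$, with $1\ll\ell_\mu\ll T$ | $\Theta(nG^2\ell_\mu\ln(T/\ell_\mu)/\mu)$ |
| | Convex sum | Unrestricted | $(1+o(1))\,nGD\sqrt{T\ln T/(2\lambda)}$ |
| | Strongly convex sum | Unrestricted | $\Theta(nG^2\ln^2T/(\mu\lambda))$ |

**Results.** Call a learner a *hub* if it is adjacent to all others. Without a hub, $O(\sqrt T)$ regret forces consensus error $\Omega(T^{-1/2})$, and $O(\ln T)$ regret for strongly convex losses forces $\Omega(T^{-1}\ln T)$. The consensus rates of Top-DOGD are therefore optimal in $T$. Table 1 gives the price of going beyond them. For convex losses, the leading term is the same on all hub-free networks with $n$ learners.

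The same obstruction shows that local convexity is needed for the known regret rates. If only the sum of the local losses is convex, randomized compression changes the dependence on $T$, however close $\omega<1$ is to one. With a hub or a deterministic compressor, both costs disappear.

**Techniques.** Our lower bounds use the randomized gossip compressor, which Yang et al. (2026a) use to slow the spread of information. We show that learners who must agree cannot act on recent information *even after it has arrived*. We erase the messages of the last $L$ rounds one at a time, starting from the latest. Some learner fails to notice each erasure, so the decisions barely move. The modified runs are less likely by a factor of only about $e^{\lambda L}$. A small consensus error therefore acts as a feedback delay.

The matching algorithm rounds the aggregated gradients to a finite alphabet. It broadcasts them by a code whose error probability decays at nearly the same rate $\lambda$, for every contractive compressor.

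**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, and $(s)_+=\max\{s,0\}$. The set $\mathcal N_i$ contains $i$ and its neighbors. The root mean square (RMS) of a random variable or vector $X$ is $(\mathbb E\|X\|^2)^{1/2}$. Limits are taken as $T\to\infty$ with $\mathcal G,\omega,G,D,\mu$ fixed.

## 2 Related Work

### 2.1 Distributed Online Convex Optimization

Wan et al. (2024) obtain nearly optimal regret without compression. Tu et al. (2022) treat compression using Choco-gossip (Koloskova et al., 2019). Yang et al. (2026a) improve these bounds and give lower bounds of $\Omega(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$ and $\Omega(\omega^{-1}\rho^{-1/2}n\ln T)$. Zhou et al. (2026) simplify the algorithm, and Yang et al. (2026b) match the lower bounds up to logarithms of $n$ and $\rho^{-1}$.

Some analyses need much closer agreement. For example, Qiu et al. (2026) lengthen their blocks by a factor of $\ln T$ to make the consensus error polynomially small. In offline optimization, Ye et al. (2023) allow non-convex local functions with a strongly convex sum. To our knowledge, the trade-off between regret and consensus error under compression has not been determined before.

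### 2.2 Compressed and Unreliable Communication

We use error feedback (Seide et al., 2014) and the repeated compressor of Huang et al. (2022). Our broadcast code adapts the Cantor-set encoding of Sahai and Mitter (2006).

Erasing the last message is the classical coordinated attack argument (Gray, 1978; Halpern and Moses, 1990), which Varghese and Lynch (1992) quantify for randomized protocols. Fraigniaud et al. (2026) study binary consensus with randomly failing broadcasts whose senders do not learn the outcome. In our setting a sender knows its compressed message, which is why hubs are an exception.

We also borrow two ideas from online learning. Interleaved copies and repeated losses are the tools of Weinberger and Ordentlich (2002) for delayed feedback. Orthogonal linear and quadratic losses come from Abernethy et al. (2008).

## 3 Main Results

We first specify the model, then present the algorithm, and finally state the lower bounds. All proofs are in the appendices.

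### 3.1 Preliminaries

**Assumption 1 (Network).** The graph $\mathcal G$ is undirected and connected, with $n\ge2$ vertices and diameter $\Delta$.

**Assumption 2 (Local convexity).** Each $f_{t,i}$ is $\mu$-strongly convex on $\mathcal X$, where $\mu=0$ means convex.

**Assumption 3 (Bounded domain and gradient).** The set $\mathcal X$ is closed and convex, and contains $0$. The losses are differentiable. On $\mathcal X$ we have $\|x\|\le D$ and $\|\nabla f_{t,i}(x)\|\le G$, where $G\ge2\mu D$.

After receiving its feedback in a round, learner $i$ passes one vector through a compressor. The output is seen by $\mathcal N_i$, including $i$ itself. There is no other communication.

**Definition 1 (Compressor).** For $\omega\in(0,1)$, a random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is $\omega$-contractive if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\omega)\|x\|^2$ for all $x$.

Each round uses fresh randomness. Calls made by different learners in the same round need not be independent. We write $\lambda=\ln\frac1{1-\omega}$, so that $\lambda\ge\omega$.

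**Lemma 1 (Lemma 2 in Huang et al., 2022).** Let $c_0=0$ and $c_j=c_{j-1}+\mathcal C(x-c_{j-1})$. The vector $\mathcal C_s(x)=c_s$, transmitted in $s$ rounds, satisfies $\mathbb E\|\mathcal C_s(x)-x\|^2\le e^{-\lambda s}\|x\|^2$.

### 3.2 An Optimal Algorithm

**Motivation.** If the learners can recover the same finite sequence of symbols, they can compute exactly the same projected iterates from it. We therefore let the root of a breadth-first spanning tree turn gradients into symbols and broadcast them. The algorithm has two parameters: an integer $m\ge8$ and a failure probability $\varphi\in(0,1/m]$.

**Compressed relay.** In a *relay*, every sender holds a buffer $r_i$ and has a neighboring successor. Following successors leads to a sink within $\Delta$ hops. A stage lasts $s=\lceil2/\omega\rceil$ rounds. During it, each sender transmits $\mathcal C_s(r_i)$. At its end, the sender subtracts this vector from its buffer and the successor adds it to its own. The sum of all buffers, including that of the sink, is preserved.

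**Lemma 2.** For $\alpha\in(0,1)$, run a relay for
$$J(\alpha)=s\left\lceil\frac m{m-1}\left(\Delta\ln(2em)+\frac{2\ln(1/\alpha)}{\lambda s}\right)\right\rceil$$
rounds. Conditionally on the initial buffers, the RMS of the sum $\sum_i\|r_i\|$ over senders is at most $\alpha$ times its initial value.

In an *upstream* relay, successors are parents and the root is the sink. In a *downstream* relay, all children add what their parent transmits, so each path from the root is a relay.

**Superposition code.** Let $\mathcal V$ be a maximal subset of the ball of radius $2$ whose points are at least $1/m$ apart, and set
$$\beta=\frac1{16m}\left(\frac\varphi n\right)^{1/(2m-2)}.$$
The root sends symbols $v_1,v_2,\ldots\in\mathcal V$ by adding $\beta^bv_b$ to its downstream buffer. Let $W_i$ be the total that learner $i$ has received from its parent. For the root, let $W_i$ be the total it has transmitted downstream. Learner $i$ decodes successively by
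$$\hat v_a=\text{a point of }\mathcal V\text{ nearest to }\ \beta^{-a}\Big(W_i-\sum_{j<a}\beta^j\hat v_j\Big).\tag{1}$$
In this way every transmission also protects all earlier symbols.

**Overall algorithm.** As in Top-DOGD, each block has two parts. Their lengths are $L_1=J(1/m)$ and $L_2=J(\beta/2)$, and $L=L_1+L_2$. The blocks are assigned cyclically to $m$ copies of online gradient descent (Zinkevich, 2003; Hazan et al., 2007). The *nominal* decisions are
$$y(b)=0\quad(b\le m),\qquad y(b+m)=\Pi_{\mathcal X}\big(y(b)-\eta_{\lceil b/m\rceil}Gv_b\big),\qquad\eta_k=\frac1{\nu+\mu k}.\tag{2}$$

> **Algorithm 1.** Each learner keeps $m$ upstream buffers and one downstream buffer, all initially zero. In block $b=1,2,\ldots$:
>
> 1. Learner $i$ decodes $\hat v_1,\ldots,\hat v_{b-m}$ afresh by (1). It runs (2) with these symbols and plays the resulting value of $y(b)$ throughout the block. If $b=1$, the remaining steps are skipped.
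> 2. Learner $i$ sums its gradients from block $b-1$, divides by $nLG$, and adds the result to upstream buffer number $(b-1)\bmod m$. These buffers are relayed upstream for $L_1$ rounds.
> 3. The root computes the projection of its own such buffer onto the ball of radius $2$ and rounds it to a nearest $v_{b-1}\in\mathcal V$. It subtracts $v_{b-1}$ from the buffer.
> 4. The root adds $\beta^{b-1}v_{b-1}$ to its downstream buffer. The downstream buffers are relayed for $L_2$ rounds.

Each copy is updated once every $\Lambda=mL$ rounds. The definitions give
$$\Lambda\le\frac{m^2}{(m-1)^2}\cdot\frac{\ln(n/\varphi)}\lambda+O\!\left(\frac{\Delta m\ln m}\omega\right).\tag{3}$$
The next three theorems hold under Assumptions 1–3 when $\Lambda\le T$. They cover every $\omega$-contractive compressor, every adaptive adversary and every learner $i$. The hidden constants are absolute.

**Theorem 1.** For $\mu=0$ and $\nu=(G/D)\sqrt{T/\Lambda}$, Algorithm 1 satisfies
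$$\mathbb ER(T,i)\le\big(1+O(1/m)\big)\,nGD\sqrt{\Lambda T}+2nGD\Lambda,\qquad\mathrm{Con}(T)\le16\varphi D\sqrt{\Lambda/T}.$$

**Theorem 2.** For $\mu>0$ and $\nu=0$, Algorithm 1 satisfies
$$\mathbb ER(T,i)=O\!\left(\frac{nG^2\Lambda}\mu\ln\frac{eT}\Lambda\right),\qquad\mathrm{Con}(T)\le\frac{16\varphi G\Lambda}{\mu T}\ln\frac{eT}\Lambda.$$

**Theorem 3.** If the compressor is deterministic or the root is a hub, then $\mathrm{Con}(T)=0$. In these cases the regret bounds above require Assumption 2 only for the average $\frac1n\sum_if_{t,i}$.

**Remark.** With $m=8$ and $\varphi=1/8$, we have $\Lambda=O((\Delta+\ln n)/\omega)$. So Top-$k$ compression, for example, permits exact consensus with $O(\sqrt T)$ or $O(\ln T)$ regret on every network. Unlike gossip methods, Algorithm 1 needs a spanning tree. Its alphabet has size exponential in $d$, and we make no claim about running time.

### 3.3 Lower Bounds

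From now on, $\mathcal X$ is the ball of radius $D$ in dimension $d\ge2$. The learners may know the graph and the compressor, and may share random bits.

The randomized gossip compressor returns its input with probability $\omega$, and otherwise *erases* it by returning $0$. We couple the calls within a round using a parameter $\omega'\in(\omega,1]$. With probability $1-\omega'$, all messages are erased. Otherwise, each is delivered independently with probability $\omega/\omega'$. Every learner then has exactly the randomized gossip compressor. All messages of a round are erased with probability
$$e^{-\lambda'}:=1-\omega'+\omega'(1-\omega/\omega')^n.$$
As $\omega'\downarrow\omega$, we have $\lambda'\to\lambda$. The choice $\omega'=1$ gives independent compressors and $\lambda'=n\lambda$.

In the next two theorems, $\mathcal G$ has no hub, $\omega'$ is fixed, and the algorithm guarantees $\mathrm{Con}(T)\le\epsilon D$ on every loss sequence satisfying Assumptions 2 and 3. The bounds hold for loss sequences fixed in advance, even if each learner observes its entire local function.

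**Theorem 4.** Let $\mu=0$ and $\ell'=\frac1{\lambda'}\ln\frac1{\epsilon\sqrt T}$. If $\ell'\to\infty$ and $\ell'=o(T)$, some sequence of linear losses gives
$$\mathbb ER(T,1)\ge(1-o(1))\,nGD\sqrt{\ell'T}.$$
If $\epsilon=0$, the supremum of $\mathbb ER(T,1)$ over such sequences is at least $nGDT$.

**Theorem 5.** Let $\mu>0$ and $\ell'=\frac1{\lambda'}\ln\frac{\ln T}{\epsilon T}$. If $\ell'\to\infty$ and $\ell'=o(T)$, some sequence of quadratic losses gives
$$\mathbb ER(T,1)=\Omega\!\left(\frac{nG^2}\mu\,\ell'\ln\frac T{\ell'}\right).$$

Let $R^*(T,\epsilon)$ be the minimax value of $\max_i\mathbb ER(T,i)$ over algorithms that guarantee $\mathrm{Con}(T)\le\epsilon D$, in the worst case over $\omega$-contractive compressors.

**Corollary 6.** Suppose that $\mathcal G$ has no hub, and define $\ell$ and $\ell_\mu$ as in Table 1. If the relevant one tends to infinity and is $o(T)$, then
$$R^*(T,\epsilon)=\begin{cases}(1+o(1))\,nGD\sqrt{\ell T},&\mu=0,\\[2pt] \Theta\big(nG^2\ell_\mu\ln(T/\ell_\mu)/\mu\big),&\mu>0.\end{cases}$$
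For $\mu=0$, we also have $R^*(T,0)=nGDT$.

**Remark.** Always playing $0$ has regret at most $nGDT$. Under exact consensus, communication is therefore useless in the worst case, even on a complete graph with one perfect matching removed. The constants in Corollary 6 use dependent compressors. Its orders in $T$ and $\epsilon$ also hold for independent ones, by taking $\omega'=1$.

## 4 Extension to Non-convex Local Losses

The regret involves only the global loss, so one may hope to weaken Assumption 2 as follows.

**Assumption 4 (Global convexity).** The average $\frac1n\sum_if_{t,i}$ is $\mu$-strongly convex on $\mathcal X$.

We impose no consensus requirement in this section. Learner $i$ observes the value and gradient of $f_{t,i}$ at its own decision. The adversary chooses the losses after seeing the decisions, as in the protocol of Yang et al. (2026a). Our lower bounds use both features. The minimax regret is again taken in the worst case over $\omega$-contractive compressors.

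**Theorem 7.** Under Assumptions 1, 3 and 4 with $\mu=0$, the minimax regret on every graph without a hub is
$$(1+o(1))\,nGD\sqrt{\frac{T\ln T}{2\lambda}}.$$

**Theorem 8.** Under Assumptions 1, 3 and 4 with $\mu>0$, the minimax regret on every graph without a hub is
$$\Theta\!\left(\frac{nG^2\ln^2T}{\mu\lambda}\right).$$

**Remark.** Whenever two learners play different points, the adversary can split a linear loss between them so that neither observes it. Low regret then requires agreement in almost every round. By Theorem 3, the rates return to $O(\sqrt T)$ and $O(\ln T)$ with a hub or a deterministic compressor, and in particular without compression.

## 5 Conclusion

We have determined the price of consensus in D-OCO with compressed communication. On networks without a hub, the consensus rates of Top-DOGD cannot be improved, and its local convexity assumption cannot be removed, without a worse dependence on $T$. The leading constants for strongly convex losses and for independent compressors remain open.

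## A Proof of Theorems

### A.1 Proof of Theorems 1–3

For the analysis, let communication continue after round $T$ with zero gradients. Fix one of the $m$ copies and number its blocks $k=1,2,\ldots$. For its $k$-th block, we use the following notation:

- $y_k$ is the nominal decision;
- $g_k$ is the average of the $nL$ observed gradients;
- $\hat g_k$ is $G$ times the symbol that the root produces from this block;
- $r_k=\sum_{j\le k}(g_j-\hat g_j)$.

The next two lemmas are proved in Appendix B.

**Lemma 3.** Let $1\le a\le b$. At the start of block $b+m$, a given learner misdecodes at least one of $v_1,\ldots,v_a$ with probability at most $(\varphi/n)\beta^{2(b-a)}$. With a deterministic compressor, it never does.

**Lemma 4.** For every $k$, we have $\mathbb E\|r_k\|^2\le50G^2k/m^2$ and $\sum_{j\le k}\mathbb E\|r_j\|\le50Gk/m$.

*Consensus.* Let $\xi_k$ be the largest distance between $y_k$ and a decision played in that block, so $\xi_1=0$. Projections are nonexpansive, two symbols differ by at most $4$, and $\eta_{k-j}\le(j+1)\eta_k$. Lemma 3 and a union bound over the learners give
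$$\Pr(\xi_k>0)\le\varphi,\qquad\mathbb E\xi_{k+1}\le4G\varphi\sum_{j=0}^{k-1}\eta_{k-j}\beta^{2jm}\le8G\varphi\eta_k.\tag{4}$$
Put $K=\lfloor T/\Lambda\rfloor$. Since $\delta_t\le2\xi_k$ in the corresponding block,
$$\mathrm{Con}(T)\le\frac{16G\varphi\Lambda}T\sum_{k\le K}\eta_k.$$
This gives both consensus bounds.

*Regret of the nominal decisions.* For $x\in\mathcal X$, define
$$S_k(x)=\langle g_k,y_k-x\rangle-\frac\mu2\|y_k-x\|^2.$$
The update (2) implies
$$\langle\hat g_k,y_k-x\rangle\le\frac{\|y_k-x\|^2-\|y_{k+1}-x\|^2}{2\eta_k}+\frac{\eta_k}2\|\hat g_k\|^2.$$
Summation by parts and $\|y_k-y_{k+1}\|\le2G\eta_k$ give
$$\sum_{k\le K}\langle g_k-\hat g_k,y_k-x\rangle\le2G\sum_{k\le K}\eta_k\|r_k\|+\frac{\eta_K}2\|r_K\|^2+\frac{\|y_{K+1}-x\|^2}{2\eta_K}.$$
Moreover, $\|\hat g_k\|\le\min\{2G,\,G+\|r_k\|+\|r_{k-1}\|\}$, so
$$\|\hat g_k\|^2\le G^2+3G(\|r_k\|+\|r_{k-1}\|).$$
The squared distances telescope because $1/\eta_k=\nu+\mu k$. We obtain
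$$\sum_{k\le K}S_k(x)\le\frac{\nu D^2}2+\sum_{k\le K}\eta_k\left(\frac{G^2}2+5G\|r_k\|\right)+\frac{\eta_K}2\|r_K\|^2.$$
Since $\eta_k$ is nonincreasing, Lemma 4 and Abel summation yield
$$\mathbb E\max_{x\in\mathcal X}\sum_{k\le K}S_k(x)\le\frac{\nu D^2}2+\big(1+O(1/m)\big)\frac{G^2}2\sum_{k\le K}\eta_k.\tag{5}$$

*Regret of the learners.* Let $x_j$ be the decision of learner $j$ in block $k$ of the copy. Assumptions 2 and 3 give
$$\begin{aligned}f_{t,j}(x_i)-f_{t,j}(x)&\le2G\xi_k+\langle\nabla f_{t,j}(x_j),x_j-x\rangle-\tfrac\mu2\|x_j-x\|^2\\&\le\langle\nabla f_{t,j}(x_j),y_k-x\rangle-\tfrac\mu2\|y_k-x\|^2+4G\xi_k,\end{aligned}\tag{6}$$
where we used $2\mu D\le G$. The block therefore contributes at most $nL(S_k(x)+4G\xi_k)$ to the regret against $x$. By (4) and $\varphi\le1/m$, the $\xi_k$ terms are absorbed by the $O(1/m)$ term in (5).

Summing over the copies bounds the expected regret of the first $K\Lambda$ rounds by $n\Lambda$ times the right side of (5). The remaining rounds cost at most $2nGD\Lambda$. Substituting $\nu$ proves Theorems 1 and 2.

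For Theorem 3, a deterministic compressor causes no decoding errors. If the root is a hub, all $W_i$ are equal. In either case all learners play the same point, so (6) can be applied directly to $\frac1n\sum_jf_{t,j}$. ∎

### A.2 The Hard Instance

Fix $p\in(0,1)$ and a block length $L\le T$, unrelated to that of Algorithm 1. Let $B=\lfloor T/L\rfloor$. For each block $b$, independently draw a uniform sign $\sigma_b$ and *load bits* $c_{b,1},\ldots,c_{b,n}\sim\mathrm{Bernoulli}(p)$. Write $\bar c_b$ for the mean of these bits.

Start from $u_1=0$, and let $e_b$ be a unit vector orthogonal to $u_b$, chosen by a fixed rule. In round $t$ of block $b$, set
$$f_{t,i}(x)=\frac\mu2\|x-u_b\|^2-\gamma\,a_t\,c_{b,i}\,\sigma_b\langle e_b,x\rangle.\tag{7}$$
The scale $\gamma$ and the switches $a_t\in\{0,1\}$ are specified below. Define
$$N_b=\bar c_b\sum_{t\in\text{block }b}a_t,\qquad s_t=\sigma_b\langle e_b,x_1(t)\rangle.$$
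Let $V_k(x)$ be the regret of learner 1 against $x$ on the losses (7) in the first $k$ blocks. In sums over $t$, the index $b$ denotes the block containing $t$.

*Convex case.* Set $u_{b+1}=u_b+N_b\sigma_be_b$. By orthogonality and Cauchy–Schwarz,
$$\|u_{B+1}\|=\Big(\sum_bN_b^2\Big)^{1/2}\ge B^{-1/2}\sum_bN_b.$$
Let $x^*$ maximize $\langle u_{B+1},x\rangle$ over $\mathcal X$, and put $\theta=D/\sqrt B$. Then
$$V_B(x^*)\ge n\gamma\sum_{t\le BL}\bar c_b\,a_t(\theta-s_t).\tag{8}$$

*Strongly convex case.* Set $\gamma=G/8$ and
$$u_{b+1}=u_b+\frac{\gamma N_b}{\mu Lb}\,\sigma_be_b.$$
Take $a_t=0$ in the first $b_0\ge(G/(4\mu D))^2$ blocks. Orthogonality gives $\|u_b\|^2\le(\gamma/\mu)^2\sum_{k>b_0}k^{-2}\le D^2/4$. Hence the gradients of (7) have norm at most $\frac32\mu D+\gamma\le7G/8$.

Complete the square block by block, using $\langle e_b,u_b\rangle=0$. The total loss of the first $k$ blocks, divided by $n$, equals
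$$\frac{\mu Lk}2\|x-u_{k+1}\|^2-\sum_{b\le k}\frac{\gamma^2N_b^2}{2\mu Lb}.$$
It follows that
$$\frac{V_k(x)}n\ge\sum_{b\le k}\frac{\gamma^2N_b^2}{2\mu Lb}-\gamma\sum_{t\le kL}\bar c_b\,a_ts_t-\frac{\mu Lk}2\|x-u_{k+1}\|^2.\tag{9}$$
In this case we put $x^*=u_{B+1}$.

In both cases, all losses after round $BL$ are $\frac\mu2\|x-x^*\|^2$. These rounds cannot decrease the regret against $x^*$.

*The silent run.* Fix the history before block $b$ and all random bits of the learners. The *silent run* of the block is the run in which all load bits are zero and all messages are erased. Let $x^0(t)$ be the decision of learner 1 in that run, and put $s_t^0=\sigma_b\langle e_b,x^0(t)\rangle$. The silent run does not depend on $\sigma_b$ or on the actual load bits. Thus $s_t^0$ is symmetric about zero and independent of $\bar c_b$.

Let $1/C_0$ be the smallest probability of a load vector or of a one-round erasure pattern. All of them have positive probability, and $C_0$ depends only on $n,p,\omega,\omega'$. The key lemma is proved in Appendix B.

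**Lemma 5.** Suppose that $\mathcal G$ has no hub.

(a) If the switches are fixed in advance, then $\mathbb E\|x_1(t)-x^0(t)\|\le2C_0e^{\lambda'L}\,\mathbb E\delta_t$.

(b) Suppose that $a_t$ is a function of $s_t$. Allow the losses to be modified in rounds with $\delta_t>0$, by adding terms determined by the decisions and by randomness drawn before the block. Let $\pi_b$ be the probability that $x_1(t)\ne x^0(t)$ for some $t$ in block $b$. Then
$$\pi_b\le C_0e^{\lambda'L}\Pr(\delta_t>0\text{ for some }t\text{ in block }b).$$

### A.3 Proof of Theorems 4 and 5

For Theorem 4, take $\gamma=G$ and $a_t=1$. The random losses are then independent of the learners and the compressors, so the consensus guarantee also holds on average over them. Since $\mathbb E[\bar c_bs_t^0]=0$, inequality (8) and Lemma 5(a) give
$$\mathbb ER(T,1)\ge nGD\left(pL\sqrt B-2C_0e^{\lambda'L}\epsilon T\right).$$
Some fixed loss sequence attains at least this average.

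With $L=\lfloor\ell'\rfloor$, the subtracted term is at most $2C_0\sqrt T=o(\sqrt{LT})$, while $L\sqrt B=(1-o(1))\sqrt{\ell'T}$. Since $p<1$ is arbitrary, the first claim follows. For $\epsilon=0$, take $L=T$ and let $p\to1$.

For Theorem 5, take $p=1/2$, $L=\lfloor\ell'\rfloor$ and $b_0=\lceil(G/(4\mu D))^2\rceil$. Set $a_t=1$ after block $b_0$, so that $\mathbb EN_b^2\ge L^2/4$ for $b>b_0$. By (9) and Lemma 5(a),
$$\mathbb ER(T,1)\ge\frac{n\gamma^2L}{8\mu}\ln\frac{B+1}{b_0+1}-2n\gamma DC_0\ln T.$$
The conditions $L\to\infty$ and $L=o(T)$ imply $\ln T=o(L\ln(T/L))$. The first term therefore dominates. ∎

### A.4 Proof of Corollary 6

The lower bounds follow from Theorems 4 and 5 by taking $\omega'$ arbitrarily close to $\omega$.

For the upper bounds, put $z=\epsilon\sqrt T$ if $\mu=0$, and $z=\epsilon T/\ln T$ otherwise. Then $z\to0$. Fix $m$ and take $\varphi=z^{1+1/m}$. For large $T$, inequality (3) gives
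$$\Lambda\le\big(1+O(1/m)\big)\lambda^{-1}\ln(1/z)=o(T).$$
In particular $z^{1/m}\Lambda\to0$, so Theorems 1 and 2 give $\mathrm{Con}(T)\le\epsilon D$ for large $T$. Their regret bounds prove the claim, since $m$ can be arbitrarily large. For $\epsilon=0$, the learners can always play $0$. ∎

### A.5 Proof of Theorems 7 and 8

*Upper bounds.* We revisit the last step of Appendix A.1. If $\xi_k=0$, Assumption 4 bounds the contribution of the block by $nLS_k(x)$. Otherwise the contribution is at most $2nLGD\le nL(S_k(x)+5GD)$. By (4), the regret bounds of Theorems 1 and 2 remain valid after adding $5nGD\varphi T$.

For $\mu=0$, take $\varphi=T^{-1/2}$ and $m$ arbitrarily large. For $\mu>0$, take $\varphi=1/T$ and $m=8$. Both upper bounds follow from (3).

*Hidden losses.* Fix a unit vector $w$ and a scale $\kappa>0$, and draw one uniform sign $\tau$ before the game. Let $\chi:\mathbb R\to[0,1]$ be smooth with $|\chi'|\le2$, equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[7/8,\infty)$.

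In a round $t\le BL$ with $\delta_t>0$, let $j$ be the first learner with $x_j(t)\ne x_1(t)$, and define
$$h(x)=\kappa\tau\langle w,x-x_1(t)\rangle,\qquad\zeta(x)=\chi\!\left(\frac{\|x-x_1(t)\|}{\|x_j(t)-x_1(t)\|}\right).$$
Add $\zeta h$ to the loss (7) of learner 1, and $(1-\zeta)h$ to that of learner $j$.

Both additions are smooth and have gradients of norm at most $3\kappa$. Their sum is affine, so Assumption 4 holds. Each vanishes near the decision of the learner who receives it. Hence the decisions are independent of $\tau$, and the hidden losses contribute zero expected regret against $x^*$.

Let $Z_k$ count the rounds with $\delta_t>0$ in the first $k$ blocks. Let $\mathcal R$ be the worst-case expected regret of learner 1. In the intermediate estimates below, $O(\cdot)$ may depend on the fixed parameters.

*Lower bound for $\mu=0$.* Take
$$\gamma=pG,\qquad\kappa=\frac{(1-p)G}3,\qquad a_t=\mathbf 1\{s_t\le\theta\},\qquad L=\left\lfloor\frac1{\lambda'}\ln\frac{\sqrt T}{\ln^2T}\right\rfloor.$$
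We may assume that $\mathcal R\le nGD\sqrt{LT}$.

First compare with the point $-\tau Dw$. The hidden losses contribute $\kappa D\,\mathbb EZ_B$ in expectation. The losses (7) contribute
$$\mathbb EV_B(0)\ge-n\gamma\theta BL\ge-nGD\sqrt{LT}.$$
Thus $\mathbb EZ_B=O(\sqrt{LT})$, and Lemma 5(b) gives
$$\sum_b\pi_b=O(T/\ln^{3/2}T)=o(B).$$

Next compare with $x^*$. The function $\psi(s)=\min\{2\theta,(\theta-s)_+\}$ takes values in $[0,2\theta]$ and satisfies $\psi(s)+\psi(-s)=2\theta$. Therefore
$$\mathbb E[\bar c_ba_t(\theta-s_t)]\ge\mathbb E[\bar c_b\psi(s_t^0)]-2\theta\pi_b=\theta(p-2\pi_b).$$
By (8),
$$\mathcal R\ge n\gamma\theta L\sum_b(p-2\pi_b)=(p^2-o(1))\,nGD\sqrt{\frac{T\ln T}{2\lambda'}}.$$
Letting $p\to1$ and $\omega'\downarrow\omega$ proves Theorem 7.

*Lower bound for $\mu>0$.* Choose $\omega'$ with $\lambda'\le2\lambda$, and take
$$p=\frac12,\qquad\kappa=\frac G{24},\qquad b_0=\lceil\sqrt T\rceil,\qquad L=\left\lfloor\frac{\ln T}{8\lambda'}\right\rfloor.$$
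After block $b_0$, set $a_t=\mathbf 1\{s_t\le0\}$. We may assume that $\mathcal R\le nG^2\ln^2T/(\mu\lambda)$.

Fix $k\le B$ and put $x'=u_{k+1}-\tau Dw/(2\sqrt k)$, which lies in $\mathcal X$. Consider the adversary that follows our construction for $k$ blocks and afterwards gives every learner the loss $\frac\mu2\|x-x'\|^2$. The later rounds contribute nonnegative regret against $x'$. Since $a_ts_t\le0$, inequality (9) implies
$$\mathcal R\ge\frac{\kappa D}{2\sqrt k}\,\mathbb EZ_k-\frac{n\mu LD^2}8.$$
Hence $\mathbb EZ_k=O(\sqrt k\ln^2T)$, uniformly in $k$. Applying Lemma 5(b) and summing over dyadic ranges of $b$ gives
$$\sum_{b>b_0}\frac{\pi_b}b=O\big(T^{1/8}b_0^{-1/2}\ln^2T\big)=o(1).$$

For $b>b_0$, the symmetry of $s_t^0$ gives $\mathbb EN_b\ge L(1/4-\pi_b)$. Thus $\mathbb EN_b^2\ge L^2(1/16-\pi_b)$. Using (9) with $k=B$ and $x=x^*$, we conclude that
$$\mathcal R\ge\frac{n\gamma^2L}{2\mu}\left(\frac1{16}\ln\frac{B+1}{b_0+1}-o(1)\right)=\Omega\!\left(\frac{nG^2\ln^2T}{\mu\lambda}\right).\qquad∎$$

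## B Proof of Supporting Lemmas

### B.1 Proof of Lemma 2

Let $q=e^{-\lambda s/2}\le1/e$. Let $a_i$ and $a_i'$ be the RMS of buffer $i$ before and after a stage. Write $j\to i$ if $i$ is the successor of $j$. Lemma 1 and Minkowski's inequality give
$$a_i'\le qa_i+2\sum_{j\to i}a_j.$$
This step needs no independence between senders.

Let $h_i\le\Delta$ be the number of hops from sender $i$ to the sink. In one stage, the potential $\sum_i(2m/q)^{h_i}a_i$ is multiplied by at most $q(1+1/m)\le q^{1-1/m}$. Also $2m/q\le q^{-\ln(2em)}$. After $k$ stages, $\sum_ia_i$ is therefore at most its initial value times
$$q^{(1-1/m)k-\Delta\ln(2em)}.$$
This factor is at most $\alpha$ when $k=J(\alpha)/s$. Minkowski's inequality completes the proof. ∎

### B.2 Proof of Lemma 3

After $v_b$ has been relayed, the error $\sum_{j\le b}\beta^jv_j-W_i$ equals the sum of the downstream buffers of the proper ancestors of $i$. For the root, it equals the root's own buffer. Let $E_b$ be the RMS of the sum of the norms of these buffers. By Lemma 2,
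$$E_b\le\frac\beta2\,(E_{b-1}+2\beta^b),\qquad E_0=0.$$
Induction gives $E_b\le2\beta^{b+1}$. At the start of block $b+m$, the last symbol relayed is $v_{b+m-2}$. The error then has RMS at most $2\beta^{b+m-1}$.

Suppose that its norm is less than $\beta^a/(4m)$. If $j\le a$ and the first $j-1$ symbols are decoded correctly, then the vector rounded in step $j$ of (1) is at distance less than
$$\frac{2\beta}{1-\beta}+\frac1{4m}\le\frac1{2m}$$
from $v_j$. So $v_j$ is decoded correctly, and by induction so are $v_1,\ldots,v_a$. By Markov's inequality, the failure probability is at most
$$(8m)^2\beta^{2(b-a+m-1)}\le\frac\varphi n\,\beta^{2(b-a)}.$$
For a deterministic compressor, the error bound holds on every run, and $2\beta^{b+m-1}<\beta^b/(4m)$. ∎

### B.3 Proof of Lemma 4

Consider the upstream buffers of the copy just after its $k$-th symbol is produced. Let $Q_k$ be the norm of the root's buffer, and let $A_k$ be the sum of the norms of the other buffers. Put $U_k=Q_k+2A_k$. The buffers sum to $r_k/G$, so $\|r_k\|\le GU_k$.

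The new inputs in each step have total norm at most $1$. By Lemma 2, the RMS of $A_k$, conditionally on the history through step $k-1$, is at most $(A_{k-1}+1)/m$.

The relay preserves the sum of the buffers. Before rounding, the root's buffer thus has norm at most $Q_{k-1}+A_{k-1}+1+A_k$. By maximality of $\mathcal V$, the rounding error is at most $1/m$. Hence
$$U_k\le(Q_{k-1}+A_{k-1}-1)_++3A_k+\frac1m.$$
If $Q_{k-1}+A_{k-1}<1$, the conditional RMS of $U_k$ is at most $7/m$. Otherwise, since $m\ge8$, it is at most $U_{k-1}-1/2\le U_{k-1}-1/m$. In both cases,
$$\mathbb E[U_k^2\mid\text{history}]\le\Big(U_{k-1}-\frac1m\Big)^2+\frac{49}{m^2}=U_{k-1}^2-\frac2mU_{k-1}+\frac{50}{m^2}.$$
Telescoping from $U_0=0$ gives $\mathbb EU_k^2\le50k/m^2$. Telescoping through step $k+1$ gives $\sum_{j\le k}\mathbb EU_j\le25(k+1)/m\le50k/m$. ∎

### B.4 Proof of Lemma 5

Condition on everything drawn before the block, on the learners' random bits, and on $\sigma_b$. The run of the block is then determined by a binary string $c$ made of $L+1$ independent groups of $n$ bits. The first group holds the load bits. The others record, in chronological order, which messages are delivered. The string $0$ gives the silent run.

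Let $\mathrm{Tr}(c)$ be the set of strings obtained by replacing a suffix of $c$, possibly empty, with zeros. These strings form a chain from $c$ to $0$ in which each step removes the last $1$.

*Change of measure.* Fix a string $c'$ and consider its last nonzero group, or its first group if $c'=0$. If $c'\in\mathrm{Tr}(c)$, then $c$ agrees with $c'$ on all earlier groups. Given that agreement, $c=c'$ has probability at least $C_0^{-1}e^{-\lambda'L}$. Thus
$$\Pr(c'\in\mathrm{Tr}(c))\le C_0e^{\lambda'L}\Pr(c=c').$$
Consequently, every nonnegative function $H$ satisfies
$$\mathbb E\sum_{c'\in\mathrm{Tr}(c)}H(c')\le C_0e^{\lambda'L}\,\mathbb EH(c).\tag{10}$$

*A learner who does not notice.* Two consecutive strings $c',c''$ of the chain differ in one bit, which belongs to some learner $j$, and all later bits are zero. Since $j$ is not a hub, there is a learner $i\notin\mathcal N_j$. Its load bit is the same in both runs.

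Learner $i$ also receives the same messages in both runs. If the changed bit is a load bit, every message in the block is erased. If it is a delivery bit, the runs are identical up to that transmission, learner $i$ does not hear it, and every message in later rounds is erased.

*Part (a).* Learner $i$ has the same losses in both runs, so it plays the same decisions. The decisions of learner 1 in round $t$ of the two runs therefore differ by at most $\delta_t(c')+\delta_t(c'')$. Summing along the chain gives
$$\|x_1(t)-x^0(t)\|\le2\sum_{c'\in\mathrm{Tr}(c)}\delta_t(c').$$
Apply (10) and remove the conditioning.

*Part (b).* Suppose that no run in $\mathrm{Tr}(c)$ contains a round with $\delta_t>0$. We show by induction on $t$ that consecutive runs have the same decisions.

If the decisions coincide before round $t$, then so do the switches, and no loss has been modified. Learner $i$ has thus seen the same losses and messages, and plays the same point in round $t$. Within each run all learners agree, so all decisions in round $t$ coincide.

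Following the chain shows that $x_1(t)=x^0(t)$ throughout the block. The claim follows from (10), with $H$ the indicator that a run contains a round with $\delta_t>0$. ∎
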